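\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cP{{\mathcal P}}
\def\cN{{\mathcal N}}
\def\si{{\sigma}}
\def\al{{\alpha}}
\def\MSE{{\rm MSE}}
\def\spec{{\rm sp}}

\title{Predictors with Distribution-Free Mean Squared Error Estimators\\
in Heteroscedastic Nested Error Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In small area estimation, a predictor is reported together with an estimate of its mean squared error (MSE).
For the empirical best linear unbiased predictor in the nested error regression model with a variance function, such an estimate is available without specifying any distribution.
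However, non-normal data often call for nonlinear predictors.
This article determines which of them have a distribution-free MSE estimator when the clusters share a design.
The answer depends on the support of the Fourier transform of the predictor.
An exactly unbiased estimator exists if and only if the support lies in an explicit finite union of hyperplanes, and the MSE is identified at all scales if and only if it lies in a second, larger union.
When the standardized errors are identically distributed, the MSE of every predictor is identified if and only if two subsets of the reciprocal standard deviations have the same sum.
For unrestricted error shapes and generic variances, the MSEs of the limited translation rule and of the Huber-type robust predictor are not identified.
Even when all densities are uniformly close to normal, the minimax rate for estimating them from $m$ clusters is exactly $1/\log m$.

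\ \\
{\it keywords and phrases}:
identification; mean squared error; minimax rate; nested error regression; robust prediction; unbiased estimation; variance function
\end{abstract}

\section{Introduction}

The nested error regression (NER) model of Battese, Harter and Fuller (1988) is the basic model for unit-level data in small area estimation.
Much of its theory, beginning with Prasad and Rao (1990), concerns the mean squared error (MSE) of the empirical best linear unbiased predictor (EBLUP).
Normality has gradually been removed from this theory.
Lahiri and Rao (1995) and Chen, Lahiri and Rao (2025) treated non-normal area-level models, and Hall and Maiti (2006) gave a moment-matching bootstrap for the NER model.
Sugasawa and Kubokawa (2017) introduced the heteroscedastic NER (HNER) model
$$
y_{ij}=x_{ij}'\beta+v_i+\varepsilon_{ij},\qquad v_i\sim(0,\tau^2),\qquad \varepsilon_{ij}\sim(0,\si^2(z_{ij}'\gamma)),
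$$
in which the components are independent and only their moments are restricted.
They obtained a second-order unbiased estimator of the MSE of the EBLUP in closed form.

These results concern predictors that are linear once the parameters are given, so that the leading term of the MSE is a function of the variances.
Yet the usual response to non-normal data is to give up linearity.
Fay and Herriot (1979) used the limited translation rule of Efron and Morris (1971).
Sinha and Rao (2009), following Fellner (1986), applied Huber's function to the mixed model equations.
The MSE of such robust predictors is estimated by a parametric bootstrap or by linearization (Chambers, Chandra, Salvati and Tzavidis, 2014).
It is therefore natural to ask: {\it for which predictors can the MSE be estimated in the HNER model without knowing the distributions?}

Some sufficient conditions are known.
For normal errors, Stein (1981) gives an unbiased risk estimator for essentially every smooth rule.
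For unknown errors, a rule that ignores one observation can be validated against that observation.
This idea appears in Krutchkoff (1967), Batson and Royer (2019) and Ignatiadis, Saha, Sun and Muralidharan (2023).
Tachella, Davies and Jacques (2024) and Tachella and Davies (2026) discuss how weaker knowledge of the noise is paid for by constraints on the rule.
Alternatively, the distributions themselves can be recovered if the characteristic functions do not vanish (Kotlarski, 1967; see Evdokimov and White, 2012, for extensions), or if the random effect has light tails (Capitao-Miniconi, Gassiat and Leh\'ericy, 2024).
Such recovery can be logarithmically slow, but this says little about a single functional such as an MSE.
We know of no earlier necessary and sufficient condition on the predictor.

In this paper, we give such conditions, both for unbiased estimation and for identification.
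The predictors with an unbiased MSE estimator turn out to be the sums of functions that are polynomial under a common shift of some subset of the observations.
Identification holds for a strictly larger class, and it can depend on arithmetic relations among the values of the variance function.
Outside this class, light tails restore identification but not accuracy, and we determine the resulting minimax rate for the robust predictors mentioned above.

Section 2 describes the model and the two sets of frequencies in terms of which the results are stated.
Section 3 contains the three main theorems, and Section 4 applies them to specific predictors.
Section 5 gives concluding remarks.
The proofs are collected in the Appendix.

\section{HNER Models and Spectra of Predictors}

\subsection{Model settings}

We consider $m$ independent and identically distributed clusters with a common design,
$$
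y_{ij}=x_j'\beta+v_i+\varepsilon_{ij},\qquad j=1,\ldots,n,\quad i=1,\ldots,m,
$$
where ${\rm Var}(v_i)=\tau^2$ and ${\rm Var}(\varepsilon_{ij})=\si_j^2=\si^2(z_j'\gamma)$.
Let $X=(x_1,\ldots,x_n)'$, and let $Y_i$ be the vector of observations in cluster $i$.
The target $\mu_i={\bf c}'\beta+v_i$ is predicted by ${\bf c}'\beta+T(Y_i-X\beta)$ for a given function $T:\R^n\to\R$.
For example, the best linear unbiased predictor (BLUP) corresponds to
$$
T(y)=\lambda'y,\qquad \lambda_j=\tau^2\si_j^{-2}\eta^{-1},\qquad \eta=1+\tau^2\sum_{j=1}^n\si_j^{-2}.
$$

Except in Corollary \ref{cor:theta}, we treat $\theta=(\beta,\gamma,\tau^2)$ as known, which only strengthens the negative results.
We may then put $\beta=0$ and drop the index $i$.
It is convenient to write
$$
e_0=-v,\qquad e_j=\varepsilon_j,\qquad \si_0=\tau,
$$
so that $y_j=e_j-e_0$ and
\begin{equation}\label{mse}
\MSE(T)=E[T(y)^2]+2E[e_0T(y)]+\tau^2 .
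\end{equation}
Only the middle term involves an unobserved variable.

The variance function does not say whether different errors have the same shape.
To cover the possibilities together, we divide $\{0,1,\ldots,n\}$ into known groups, one of which is $\{0\}$, and write $j\sim k$ when $j$ and $k$ are in the same group.

\medskip
\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)] The cluster size $n\ge2$ is fixed, and $\si_0,\ldots,\si_n$ are positive.
\item[(A2)] The variables $e_0,\ldots,e_n$ are independent, with mean zero, variances $\si_j^2$ and finite moments of all orders.
If $j\sim k$, then $e_j/\si_j$ and $e_k/\si_k$ have the same distribution.
\item[(A3)] The function $T$ is continuous and has at most polynomial growth.
\end{itemize}

\noindent
The following three cases are of main interest.
\begin{itemize}
\item[(a)] Every group is a singleton, so the shapes are unrestricted.
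\item[(b)] The errors form one group and have equal variances. This is the classical NER model.
\item[(c)] The errors form one group and have general variances, so they belong to one unknown scale family.
\end{itemize}

Let $\cP$ be the class of distributions of $(e_0,\ldots,e_n)$ satisfying (A2).
Let $\cP_4\subset\cP$ be the subclass in which each $e_j/\si_j$ has a density and the same first four moments as $N(0,1)$.
Members of $\cP_4$ satisfy the moment and common kurtosis conditions of Sugasawa and Kubokawa (2017), and all our counterexamples lie in $\cP_4$.
We say that $\MSE(T)$ is {\it identified} if any two members of $\cP$ that give the same distribution of $y$ also give the same value of (\ref{mse}).

\subsection{Two sets of frequencies}

We use the Fourier transform $\widehat f(t)=\int f(y)e^{it'y}dy$.
Under (A3), $\widehat T$ is a tempered distribution.
We call its support the {\it spectrum} $\spec(T)$.
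The spectrum is contained in $\{0\}$ exactly when $T$ is a polynomial, and the spectrum of a function of $\nu'y$ is contained in the line $\R\nu$.

The first set of frequencies is
$$
\cA=\Big\{t\in\R^n:\ \sum_{j\in S}t_j=0\ \text{ for some nonempty } S\subset\{1,\ldots,n\}\Big\}.
$$

For the second, we attach to every $t\in\R^n$ the extra coordinate $t_0=-\sum_{j=1}^nt_j$, so that $t'y=\sum_{j=0}^nt_je_j$.
The characteristic function of $y$ at $t$ is then a product of standardized characteristic functions evaluated at the points $\si_kt_k$.
What matters is whether these points, up to sign, occur again at another frequency.
An {\it assignment} $\al$ chooses, for each $j=0,\ldots,n$, a sign $s_j\in\{-1,0,1\}$ and, if $s_j\ne0$, an index $k_j\sim j$.
Put
$$
t_j^\al=s_j\si_{k_j}t_{k_j}/\si_j,\qquad L_\al(t)=\sum_{j=0}^nt_j^\al,
$$
with $t_j^\al=0$ if $s_j=0$.
Three assignments are called {\it trivial}: the one with all $s_j=0$, and the two with all $k_j=j$ and a common nonzero sign.
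We define
$$
\cB=\{t\in\R^n:\ L_\al(t)=0\ \text{ for some nontrivial }\al\}.
$$
Clearly $\cA\subset\cB$, and $\cB$ is either $\R^n$ or a finite union of hyperplanes.
Which of the two occurs is decided by the following condition.
\begin{itemize}
\item[(S)] Some group has two distinct subsets $S$ and $S^*$ with $\sum_{j\in S}\si_j^{-1}=\sum_{j\in S^*}\si_j^{-1}$.
\end{itemize}

\begin{prop}\label{prop:B}
We have $\cB=\R^n$ if and only if {\rm (S)} holds.
In case {\rm (a)}, $\cB$ is the union of the hyperplanes $\{d't=0\}$ over nonzero $d\in\{-1,0,1\}^n\cup\{0,1,2\}^n$.
\end{prop}

\section{Risk Evaluation without Distributional Assumptions}

\subsection{Unbiased estimation of the MSE}

Let $1_S\in\R^n$ be the indicator vector of $S\subset\{1,\ldots,n\}$.
We call $f$ {\it $S$-invariant} if $f(y+x1_S)=f(y)$ for all $y$ and all $x\in\R$.
For $S=\{j\}$ this means that $f$ ignores $y_j$, and then $E[vf(y)]=E[y_jf(y)]$, which is the validation identity mentioned in the Introduction.
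For a larger $S$, the coordinates in $S$ can be replaced by those of another cluster without changing the joint distribution of $v$ and $f(y)$.
This frees any $y_j$ with $j\in S$ to stand in for $v$.
Polynomial factors can be handled by moment corrections.
The first theorem shows that these devices exhaust the possibilities.

\begin{thm}\label{thm:unb}
Under Assumption {\rm (A)}, suppose that $\si_j=\si_k$ whenever $j\sim k$, and that $T$ is unchanged by permutations within groups.
Then the following are equivalent.
\begin{itemize}
\item[\rm (i)] For some $m_0$, a function of $m_0$ clusters is unbiased for $\MSE(T)$ throughout $\cP$.
\item[\rm (ii)] For some $m_0$, a function of $m_0$ clusters is unbiased for $\MSE(T)$ throughout $\cP_4$.
\item[\rm (iii)] $\spec(T)\subset\cA$.
\item[\rm (iv)] $T$ is a finite sum of terms $y_j^rf(y)$, where $r\ge0$ is an integer, $f$ satisfies {\rm (A3)}, and $f$ is $S$-invariant for some $S$ containing $j$.
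\end{itemize}
The implications {\rm (iii)}$\Leftrightarrow${\rm (iv)}$\Rightarrow${\rm (i)} hold under Assumption {\rm (A)} alone.
\end{thm}

The two additional hypotheses are vacuous in case (a).
In case (b) they ask only that $T$ be symmetric.
The estimator constructed in the proof has finite variance, so averaging it over disjoint blocks of clusters gives the rate $m^{-1/2}$.
The construction also works when the parameters are unknown.

\begin{cor}\label{cor:theta}
Under Assumption {\rm (A)}, let $\spec(T)\subset\cA$, let ${\bf c}$ lie in the row space of $X$, and let $\beta^\circ$ be any fixed vector.
Then the MSE of ${\bf c}'\beta^\circ+T(Y_i-X\beta^\circ)$ has an estimator that does not involve $\theta$ and is unbiased for every $\theta$ and every member of $\cP$.
\end{cor}

By conditioning, $\beta^\circ$ and $T$ may be fitted on clusters other than the target and those entering the MSE estimator, provided that the resulting estimator is integrable.

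\subsection{Identification and consistent estimation}

Without unbiasedness, ratios of observable characteristic functions may be used as well as products.
This enlarges the usable set of frequencies from $\cA$ to $\cB$.
The next theorem holds for arbitrary groups and variances.
Its first part needs neither densities nor conditions on the zeros of characteristic functions.

\begin{thm}\label{thm:id}
Under Assumption {\rm (A)}, the following hold.
\begin{itemize}
\item[\rm (i)] If $\spec(T)\subset\cB$, then $\MSE(T)$ is identified.
If $T$ is also Lipschitz, there are positive constants $K$ and $\kappa$, depending only on $n$, with the following property.
For every $M$, some estimator satisfies
$$
E\big|\widehat\MSE-\MSE(T)\big|=O(m^{-\kappa})
$$
uniformly over the members of $\cP$ with $\max_jE|e_j|^{K+1}\le M$.
\item[\rm (ii)] There is an absolute constant $b_0$ with the following property.
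If some $t\in\spec(T)$ satisfies
\begin{equation}\label{far}
|L_\al(t)|>b_0\sum_{j=0}^n\si_j^{-1}\quad\text{for all nontrivial }\al,
\end{equation}
then two members of $\cP_4$ give the same distribution of $y$ and different values of $\MSE(T)$.
\end{itemize}
\end{thm}

Multiplying all the $\si_j$ by a large constant leaves each $L_\al$ unchanged and makes the right side of (\ref{far}) small.
Also, if $\cB\ne\R^n$, then (\ref{far}) holds for some $t$, and this $t$ is in the spectrum of $\cos(t'y)$.
Together with Proposition \ref{prop:B}, these observations give two exact criteria.

\begin{cor}\label{cor:id}
Under Assumption {\rm (A)}, the MSE of a given $T$ is identified at every positive multiple of $(\si_0,\ldots,\si_n)$ if and only if $\spec(T)\subset\cB$.
At given variances, the MSE of every $T$ is identified if and only if {\rm (S)} holds.
\end{cor}

Condition (S) never holds in case (a) and always holds in case (b).
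In case (c) with $n=3$, it holds for reciprocal standard deviations $(1,2,3)$ and fails for $(1,2,4)$.

To compare the two theorems, take case (a) with $n=2$ and a non-polynomial function of one linear combination of the observations.
An unbiased MSE estimator exists exactly when the combination is proportional to $y_1$, $y_2$ or $y_1-y_2$.
Identification at all scales holds for exactly three further combinations, namely $y_1+y_2$, $2y_1-y_2$ and $y_1-2y_2$.

Part (ii) also applies to empirical predictors.
If the effect of estimating $\theta$ tends to zero in mean square, the MSE of the empirical predictor has different limits under two models that generate the same data.
No estimator of it, whether analytical or based on resampling, is then consistent under both.

\subsection{Minimax rate near normality}

The distributions constructed for Theorem \ref{thm:id}(ii) have characteristic functions that vanish on intervals, and one may hope that excluding them removes the difficulty.
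For $0<\omega<1$, let $\cN_\omega$ be the subclass of $\cP_4$ in which the density $f$ of each $e_j/\si_j$ satisfies
$$
(1-\omega)\phi\le f\le(1+\omega)\phi,
$$
where $\phi$ is the standard normal density.
Within $\cN_\omega$, all the distributions are identified by Theorem 1 of Capitao-Miniconi et al.\ (2024).

We call $T$ {\it piecewise linear} if it is continuous and is affine on each cell cut out by finitely many affine hyperplanes.
It has a {\it kink with normal $\nu$} if, for some point $a$ and some $c_0\ne0$, the function $T(y)-c_0|\nu'(y-a)|$ is affine near $a$.

\begin{thm}\label{thm:rate}
Under Assumption {\rm (A)}, let $T$ be piecewise linear and have a kink with normal $\nu\notin\cB$.
Then $\MSE(T)$ is not identified, even within $\cP_4$.
Moreover, for every $0<\omega<1$,
$$
\inf_{\widehat\MSE}\ \sup_{\cN_\omega}\ E\big|\widehat\MSE-\MSE(T)\big|\ \asymp\ \frac1{\log m}
$$
as $m\to\infty$, where the infimum is over all estimators based on $m$ clusters.
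\end{thm}

The class $\cN_\omega$ satisfies the moment bound in Theorem \ref{thm:id}(i).
Thus, near normality, a piecewise linear predictor with spectrum in $\cB$ can be assessed at a polynomial rate, while a single kink with normal outside $\cB$ forces a logarithmic rate.

\section{Applications to Nonlinear Predictors}

Throughout this section, $\psi_\ell(x)=\max\{-\ell,\min(\ell,x)\}$ is Huber's function, with $0<\ell<\infty$.

\subsection{Limited translation rule}

Let $\bar y_w=\sum_{j=1}^n\si_j^{-2}y_j/\sum_{j=1}^n\si_j^{-2}$ be the direct estimator, so that the BLUP is $(1-\eta^{-1})\bar y_w$.
Limiting the shrinkage to at most $\ell$ gives
\begin{equation}\label{LT}
T(y)=\bar y_w-\psi_\ell(\bar y_w/\eta).
\end{equation}
This rule has a kink with normal $\nu=(\si_1^{-2},\ldots,\si_n^{-2})'$.
Its spectrum lies in $\R\nu$ and contains nonzero points.
Since $\nu$ has positive coordinates, $\nu\notin\cA$.
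In case (a), Proposition \ref{prop:B} shows that $\nu\in\cB$ exactly when two distinct subsets of the coordinates of $\nu$ have the same sum.
In cases (b) and (c), consider the assignment with $(s_1,k_1)=(1,2)$, $(s_2,k_2)=(-1,1)$ and all other signs zero.
It gives
$$
L_\al(\nu)=\si_2\nu_2/\si_1-\si_1\nu_1/\si_2=0,
$$
so that $\nu\in\cB$ whatever the variances.
The three theorems therefore yield the following.

\begin{cor}\label{cor:LT}
The rule $(\ref{LT})$ has no unbiased MSE estimator in cases {\rm (a)} and {\rm (b)}.
Its MSE is estimable at a polynomial rate in cases {\rm (b)} and {\rm (c)}, and also in case {\rm (a)} if two distinct subsets of $\si_1^{-2},\ldots,\si_n^{-2}$ have the same sum.
Otherwise, in case {\rm (a)}, its MSE is not identified and the minimax rate over $\cN_\omega$ is $1/\log m$.
\end{cor}

For the log-linear variance function with distinct $z_j$, every nontrivial signed sum of the precisions $\exp(-z_j'\gamma)$ is a nonzero analytic function of $\gamma$.
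The last alternative then holds for almost every $\gamma$.

\subsection{Huber-type predictors}

Let $T=T(y)$ solve
\begin{equation}\label{huber}
\tau^{-1}\psi_{\ell_0}(T/\tau)=\sum_{j=1}^n\si_j^{-1}\psi_\ell\big((y_j-T)/\si_j\big).
\end{equation}
The choice $\ell_0=\ell$ gives the equation of Fellner (1986) and Sinha and Rao (2009).
For this choice we assume that $\sum_{j=0}^n\pm\si_j^{-1}\ne0$ for all choices of signs, which makes the solution unique.
The choice $\ell_0=\infty$, with $\psi_\infty(x)=x$, protects only against outlying sampling errors.

\begin{cor}\label{cor:huber}
For either choice of $\ell_0$, the predictor $(\ref{huber})$ has no unbiased MSE estimator in cases {\rm (a)} and {\rm (b)}.
In case {\rm (a)}, if $\si_0^{-2},\ldots,\si_n^{-2}$ have distinct subset sums, its MSE is not identified and the minimax rate over $\cN_\omega$ is $1/\log m$.
For $\ell_0=\infty$ we have $\spec(T)=\R^n$, so that for any groups its MSE is identified if and only if {\rm (S)} holds.
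\end{cor}

\subsection{Nonlinear predictors with exact MSE estimators}

Resistance to outliers is compatible with unbiased assessment.
The sample median equals $y_1$ plus a $\{1,\ldots,n\}$-invariant function.
For a constant $B$, the MSE of the shrunken median $T=B\,{\rm med}(y)$ has the unbiased estimator $T^2+(1-2B)\tau^2$.

Data-dependent weights are also allowed, provided that the weight of an observation depends only on the other observations.
If $T=\sum_{j=1}^ny_jf_j(y)$, where $f_j$ satisfies (A3) and ignores $y_j$, then
$$
T^2-2\sum_{j=1}^n\{y_j^2-\si^2(z_j'\gamma)\}f_j(y)+\tau^2
$$
is unbiased.
Indeed, $E[vy_jf_j]$ and $E[(y_j^2-\si_j^2)f_j]$ both equal $E[v^2f_j]$.
Table \ref{tab} compares the examples.

\begin{table}[htbp]
\caption{Estimability of the MSE. In cases (a) and (c), the $\si_j^{-1}$ have distinct subset sums, and so do the $\si_j^{-2}$.}\label{tab}
\begin{center}
\begin{tabular}{lccc}
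\toprule
predictor & case (a) & case (b) & case (c)\\
\midrule
BLUP, shrunken median & unbiased & unbiased & unbiased\\
limited translation & not identified & polynomial rate & polynomial rate\\
Huber type, $\ell_0=\infty$ & not identified & polynomial rate & not identified\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}

Distribution-free MSE estimation in the HNER model extends beyond linear predictors, and the sets $\cA$ and $\cB$ describe how far.
With unrestricted error shapes and generic variances, it does not extend to two standard robust predictors.
An MSE estimate reported for either of them must then rely on further assumptions, and correct first four moments are not enough.

Several questions are not settled here.
The clusters were assumed to share a design.
The positive results apply design by design when there are finitely many designs, but continuously varying covariates are not treated.
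The exponent $\kappa$ in Theorem \ref{thm:id} is small, and we do not claim that it is optimal.
Finally, the necessity part of Theorem \ref{thm:unb} does not cover case (c) with unequal variances.

\vspace{0.8cm}
\begin{center}
{\bf Appendix}
\end{center}

\noindent
{\bf A.1. Proof of Proposition \ref{prop:B}.}\ \
We have $\cB=\R^n$ if and only if $L_\al\equiv0$ for some nontrivial $\al$.
Write $L_\al(t)=\sum_{k=0}^nA_kt_k$, where $A_k=\si_k\sum_{j:k_j=k}s_j/\si_j$ and $A_0=s_0$.
Then $L_\al\equiv0$ means that $A_k=s_0$ for all $k$.

If $s_0=0$, take $j$ with $s_j\ne0$.
The equation $A_{k_j}=0$ gives (S).
If $s_0=\pm1$, every $k$ occurs among the $k_j$.
Hence $j\mapsto k_j$ is a permutation, with $s_j=s_0$ and $\si_{k_j}=\si_j$.
It is not the identity, so two members of a group have equal variances, and (S) holds again.

Conversely, under (S), take $s_j=1_{\{j\in S\}}-1_{\{j\in S^*\}}$ and let all $k_j$ equal one member of the group.
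Then $s_0=0$ and $L_\al\equiv0$.
The last statement follows because $L_\al(t)=\sum_{j=1}^n(s_j-s_0)t_j$ in case (a).

\vspace{0.5cm}\noindent
{\bf A.2. Oscillating perturbations.}\ \
All the negative results use one construction.
Compactly supported characteristic functions are a classical source of non-uniqueness (Feller, 1971, Chapter XV), and high-frequency perturbations are standard in deconvolution (Fan, 1991).
Here all $n+1$ densities are perturbed at matched frequencies, and the envelopes of the perturbations are then shifted together.

For $f=(f_0,\ldots,f_n)$, define the multilinear expressions
$$
Q[f](y)=\int f_0(x)\prod_{j=1}^nf_j(y_j+x)\,dx,\qquad
Q_1[f](y)=\int xf_0(x)\prod_{j=1}^nf_j(y_j+x)\,dx.
$$
If $f_j$ is the density of $e_j$, then $Q[f]$ is the density of $y$, and
\begin{equation}\label{mseQ}
\MSE(T)=\int T^2Q[f]+2\int TQ_1[f]+\tau^2.
\end{equation}
The Fourier transform of $Q[f]$ at $u$ is $\prod_{j=0}^n\widehat f_j(u_j)$, where $\sum_{j=0}^nu_j=0$.
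Multiplying $f_0$ by $x$ does not enlarge the support of $\widehat f_0$.
This gives our first property.
\begin{itemize}
\item[(P1)] If the $f_j$ are Schwartz functions, $\widehat f_j$ is supported within distance $\ell_j$ of a point $\xi_j$, and $|\sum_j\xi_j|>\sum_j\ell_j$, then $Q[f]=Q_1[f]=0$.
\end{itemize}

A {\it window} is an even Schwartz probability density $w$ on $\R$.
A function has {\it bandwidth $b$} if its Fourier transform is supported in $[-b,b]$.
Windows of any bandwidth exist, since one can square and normalize a real even Schwartz function of half that bandwidth.
Given a window $w$ and $t,a\in\R^n$, put $a_0=0$ and
$$
p_j^c(x)=w(x-a_j-c)e^{it_jx},\qquad j=0,\ldots,n,\quad c\in\{0,1\}.
$$
Let $W=Q[w,\ldots,w]$, which is an even Schwartz density on $\R^n$ with $W(0)>0$.
Since $\sum_{j=0}^nt_j=0$, the substitution $x\mapsto x+c$ gives
\begin{itemize}
\item[(P2)] $Q[p^0]=Q[p^1]=e^{it'y}W(y-a)$, whereas $Q_1[p^1]-Q_1[p^0]=e^{it'y}W(y-a)$.
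\end{itemize}

Define
$$
J(t,a)=\int T(y)e^{it'y}W(y-a)\,dy.
$$
As a function of $a$, this has Fourier transform $\widehat T(t+\cdot)\widehat W$, and $\widehat W(0)=1$.
Hence we obtain
\begin{itemize}
\item[(P3)] If $t\in\spec(T)$, then $J(t,a)\ne0$ for some $a$.
If $w$ has bandwidth $b$ and $J(t,a)\ne0$, then $\spec(T)$ has a point within distance $b\sqrt n$ of $t$.
\end{itemize}

Finally, fix bounded functions $B_0,\ldots,B_4$ supported in $[-1,1]$ such that $\int x^rB_k(x)dx=1_{\{r=k\}}$ for $0\le r,k\le4$.
Put
$$
\mathcal CF=F-\sum_{r=0}^4\Big(\int x^rF(x)dx\Big)B_r.
$$
The moments of $\mathcal CF$ of orders $0,\ldots,4$ vanish.

\vspace{0.5cm}\noindent
{\bf A.3. Proof of Theorem \ref{thm:unb} and Corollary \ref{cor:theta}.}\ \
The implication (i)$\Rightarrow$(ii) is trivial.

\medskip\noindent
{\it Proof that {\rm (ii)} implies {\rm (iii)}.}
As in Halmos (1946), we use the fact that the expectation of a statistic is polynomial in the underlying distributions.
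Let $t\notin\cA$ and $a\in\R^n$.
Then $\sum_{j\in S}t_j\ne0$ for every nonempty proper subset $S$ of $\{0,\ldots,n\}$.
Choose $b>0$ so that all these sums exceed $(n+1)b$ in absolute value, and take a window of bandwidth $b$.
Let $g_j$ be a real Schwartz function of bandwidth $b$, common within groups, whose Fourier transform equals $\exp(-\si_j^2u^2/2)$ near $u=0$.
For $\zeta\in{\mathbb C}^{n+1}$, put
$$
f_j^c=g_j+\sum_{k\sim j}\big(\zeta_kp_k^c+\overline{\zeta_kp_k^c}\big).
$$
The transform of $p_k^c$ vanishes near zero, so $f_j^c$ has the moments of $N(0,\si_j^2)$, although it may take negative values.

Let $H$ be the unbiased estimator.
We claim that the unbiasedness identity
\begin{equation}\label{unb}
\int H(Y_1,\ldots,Y_{m_0})\prod_{i=1}^{m_0}Q[f](Y_i)\,dY_i=\int T^2Q[f]+2\int TQ_1[f]+\tau^2
\end{equation}
holds for $f=f^c$.
Let $q_j$ be the $N(0,\si_j^2)$ density plus $\rho\,\mathcal C|f_j^c|$.
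For small $\rho>0$, we have $q_j\ge\rho|f_j^c|$, and $q$ defines a member of $\cP_4$.
So does $(1-\vartheta)q+\vartheta f^c$ for small $\vartheta>0$.
Since $H$ is integrable under $q$, both sides of (\ref{unb}) at this mixture are polynomials in $\vartheta$ whose coefficients are absolutely convergent integrals.
They agree for small $\vartheta$, and hence at $\vartheta=1$, which proves the claim.

Both sides of (\ref{unb}) at $f^c$ are polynomials in $\zeta$ and $\bar\zeta$.
Compare the coefficients of $\zeta_0\zeta_1\cdots\zeta_n$.
In a contributing term, each of $p_0^c,\ldots,p_n^c$ appears exactly once, and all the other arguments are $g_j$'s.
By (P1), a factor $Q$ containing some but not all of the $p_k^c$ vanishes.
Hence they all occur in one factor, in an order given by a permutation within groups.
By (P2), this factor is $e^{it'y}W(y-a)$ with the coordinates of $y$ permuted, and it does not depend on $c$.

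Now subtract the identity for $c=0$ from that for $c=1$.
Only the term with $Q_1$ remains.
By (P2) and the symmetry of $T$, each permutation contributes $2J(t,a)$.
Thus $J(t,a)=0$ for all $a$, and $t\notin\spec(T)$ by (P3).

\medskip\noindent
{\it Proof that {\rm (iii)} and {\rm (iv)} are equivalent.}
Let $\partial_S$ denote differentiation in the direction $1_S$.
A term in (iv) is annihilated by $\partial_S^{r+1}$, so its spectrum lies in $\{1_S't=0\}$.
This proves (iv)$\Rightarrow$(iii).

For the converse, take a real even Schwartz function $g$ on $\R$ with $\widehat g=1$ near zero, and put $M_SF(y)=\int F(y-x1_S)g(x)dx$.
These operators commute and preserve (A3).
We have $T=\sum_{\mathcal S}T_{\mathcal S}$, where $\mathcal S$ runs over all families of nonempty subsets of $\{1,\ldots,n\}$ and
$$
T_{\mathcal S}=\prod_{S\in\mathcal S}M_S\prod_{S\notin\mathcal S}(I-M_S)\,T .
$$
The multiplier $1-\widehat g(1_S't)$ vanishes near $\{1_S't=0\}$.
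By (iii), the spectrum of $T_{\mathcal S}$ therefore lies in $\bigcup_{S\in\mathcal S}\{1_S't=0\}$, and $T_\emptyset=0$.
A tempered distribution has finite order.
A distribution of order less than $k$ annihilates every test function whose derivatives of order less than $k$ vanish on its support (H\"ormander, 1990, Theorem 2.3.3, applied after a cutoff).
Hence $\prod_{S\in\mathcal S}\partial_S^kT_{\mathcal S}=0$ for some $k$.

Let $\mathcal E$ be the space of functions all of whose iterated derivatives in the directions $1_S$, $S\in\mathcal S$, exist and satisfy (A3).
Then $T_{\mathcal S}\in\mathcal E$.
We show, in the manner of Boggio (1903), that any $F\in\mathcal E$ annihilated by $\partial_{S_1}^k\cdots\partial_{S_p}^k$, with distinct $S_l\in\mathcal S$, is a sum of functions $F_l\in\mathcal E$ with $\partial_{S_l}^kF_l=0$.
This is trivial for $p=1$.
For $l\ge2$, choose a linear form $\xi_l$ with $\xi_l(1_{S_l})=1$ and $\xi_l(1_{S_1})=0$, and put
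$$
I_lG(y)=\int_0^{\xi_l(y)}G(y-x1_{S_l})\,dx.
$$
The operator $I_l$ preserves $\mathcal E$, commutes with $\partial_{S_1}$ and is a right inverse of $\partial_{S_l}$.
Therefore
$$
F_1=I_2^k\cdots I_p^k\,\partial_{S_2}^k\cdots\partial_{S_p}^kF
$$
is annihilated by $\partial_{S_1}^k$, and $F-F_1$ is annihilated by $\partial_{S_2}^k\cdots\partial_{S_p}^k$.
Induction on $p$ gives the decomposition.

Finally, if $\partial_S^kF=0$ and $j\in S$, Taylor's formula gives
$$
F(y)=\sum_{r<k}\frac{y_j^r}{r!}(\partial_S^rF)(y-y_j1_S).
$$
The last factor is $S$-invariant, which proves (iv).

\medskip\noindent
{\it Proof that {\rm (iv)} implies {\rm (i)}, and of Corollary \ref{cor:theta}.}
Write $y_j=\mu+\delta_j$, where $\mu={\bf c}'\beta+v$ and $\delta_j=(x_j-{\bf c})'\beta+\varepsilon_j$ are independent.
The predictor is a function $G(y)$ of the form (iv), and its MSE is $E[G^2]-2E[\mu G]+E[\mu^2]$.

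The mean of $\mu$ is known in Theorem \ref{thm:unb}, and it is a linear function of $E[y]$ in Corollary \ref{cor:theta}.
For $r\ge2$, the $r$-th cumulant of $\mu$ is the joint cumulant of $y_2$ and $r-1$ copies of $y_1$.
The cumulants of $\delta_j$ are those of $y_j$ minus those of $\mu$.
Thus every polynomial in the moments of $\mu$ and $\delta_j$ is a polynomial in the moments of $y$.
It has an unbiased estimator, obtained by using a separate cluster for each factor.

It remains to estimate $E[\mu y_j^rf(y)]$, where $f$ is $S$-invariant and $j\in S$.
Let $y^*$, with $y_k^*=\mu^*+\delta_k^*$, be a second cluster.
Let $y^\circ$ have coordinates $y_k^*$ for $k\in S$ and $y_k$ otherwise.
By invariance, $f(y^\circ)=f(\mu+\delta^*_S,\mu+\delta_{S^c})$, so that
$$
E[\mu y_j^rf(y)]=E[\mu(\mu+\delta_j^*)^rf(y^\circ)].
$$
The map $q(a,b)\mapsto E[q(a+\delta_j,b+\mu^*)]$ on polynomials is the identity plus a map that lowers the degree, so a finite Neumann series inverts it.
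Hence there is a polynomial $q$, whose coefficients are polynomials in the moments of $\delta_j$ and $\mu$, such that
$$
E[q(a+\delta_j,b+\mu^*)]=a(a+b)^r\quad\text{for all }a,b.
$$
Since $(\delta_j,\mu^*)$ is independent of $(\mu,\delta_S^*,\delta_{S^c})$, we obtain
$$
E[\mu y_j^rf(y)]=E[q(y_j,y_j^*)f(y^\circ)].
$$
Replacing the coefficients of $q$ by unbiased estimators from further clusters completes the construction.
The estimator has polynomial growth, and hence finite variance.

\vspace{0.5cm}\noindent
{\bf A.4. Proof of Theorem \ref{thm:id}(i).}\ \
Let $\varphi_j$ be the characteristic function of $e_j$, and put
$$
\Psi(t)=E[e^{it'y}]=\prod_{r=0}^n\varphi_r(t_r),\qquad
N_j(t)=E[e_je^{it'y}]=-i\varphi_j'(t_j)\prod_{r\ne j}\varphi_r(t_r).
$$
These formulas give
\begin{gather}
N_j-N_0=-i\partial_j\Psi\quad(j\ge1),\qquad N_j(t)=0\ \text{ if }t_j=0,\label{obs}\\
\si_jN_k(t)\Psi(u)=\si_k\Psi(t)N_j(u)\quad\text{if $j\sim k$ and $\si_ju_j=\si_kt_k$}.\label{kot}
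\end{gather}
They are division-free forms of the identity associated with Kotlarski (1967).

Consider two members of $\cP$ with $\max_jE|e_j|^{K+1}\le M$, and mark the second by a tilde.
Put $D=N_0-\widetilde N_0$.
For $U\ge1$, put $h=1/U$ and
$$
\delta=\sup_{|t|\le C_0U}\big(|\Psi-\widetilde\Psi|+|\nabla\Psi-\nabla\widetilde\Psi|\big),
$$
where $C_0$ is a sufficiently large constant depending on $n$ and the $\si_j$.
Other constants may also depend on $K$, $M$ and $T$.

\begin{lem}\label{lem:stab}
If $t^*\in\cB$ and $|t^*|\le U$, then $\sup_{|t-t^*|\le h}|D(t)|\le Ch^{-1}(\delta+h^K)^{1/(n+2)}$.
\end{lem}

\begin{proof}
{\it Step 1.}
We may choose a nontrivial $\al$ with $L_\al(t^*)=0$, and indices $l\ne j$, of one of two types:
\begin{itemize}
\item[(I)] $s_l=0$ and $s_j\ne0$;
\item[(II)] no sign is zero, $l=0$ and $\si_{k_j}\ne\si_j$.
\end{itemize}
Indeed, if the given assignment is of neither type, then no sign is zero and $\si_{k_j}=\si_j$ for all $j$.
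If some $k_j\ne j$, then (S) holds, and A.1 supplies an assignment of type (I) with $L_\al\equiv0$.
Otherwise the signs are not all equal.
Replacing each $s_j$ by $(1+s_j)/2$ then gives type (I) and multiplies $L_\al$ by $1/2$.

Consider the linear space
$$
\mathcal L=\{(t,u)\in\R^n\times\R^n:\ u_l=t_l^\al,\ u_j=t_j^\al\}.
$$
It contains the point $(t^*,u^*)$ with $u_r^*=(t^*)^\al_r$ for $r=0,\ldots,n$.
Its projection on $t$ is onto, because $n+1\ge3$.
Let $\|\cdot\|$ denote the supremum norm on a ball in $\mathcal L$ about $(t^*,u^*)$ of radius $Ch$, large enough for its projection to cover $\{|t-t^*|\le h\}$.

\smallskip
{\it Step 2.}
Subtract (\ref{kot}) for the two distributions and use (\ref{obs}).
Since $|D|$ and $|\Psi|$ are even, we find on this ball that
\begin{equation}\label{link}
\si_r|D(t)\Psi(u)|=\si_k|\Psi(t)D(u)|+O(\delta)\quad\text{whenever $r\sim k$ and $\si_ru_r=\pm\si_kt_k$}.
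\end{equation}
For type (I), $u_l=0$ and (\ref{obs}) give $D(u)=O(\delta)$, and we apply (\ref{link}) with $r=j$.
For type (II), we apply (\ref{link}) with $r=0$ and with $r=j$, and eliminate $|\Psi(t)D(u)|$ using $\si_{k_j}\ne\si_j$.
In both cases,
\begin{equation}\label{prod}
\|D(t)\Psi(u)\|\le C\delta.
\end{equation}

\smallskip
{\it Step 3.}
Write $A\lesssim B$ for $A\le C(B+h^K)$.
Functions with bounded derivatives up to order $K$ have three properties on balls of radius comparable to $h$:
\begin{itemize}
\item $\prod_r\sup|F_r|\lesssim\sup|\prod_rF_r|$ for a fixed number of factors;
\item the suprema of $|F|$ over two concentric balls are $\lesssim$ each other;
\item $h^r\sup|F^{(r)}|\lesssim\sup|F|$ for every derivative $F^{(r)}$ of order $r\le K$.
\end{itemize}
For polynomials of degree less than $K$ on balls of fixed radius, these hold without the remainder.
The first follows by compactness, since a product of nonzero polynomials is nonzero, and the others follow by equivalence of norms.
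Rescaling and Taylor's theorem give the general case.

Let $\mu_*=\min_k\sup_{|x-t_k^*|\le h}|\varphi_k(x)|$.
The product formula for $N_0$ gives $h\|N_0(t)\|\lesssim\mu_*$.
Next, $\mu_*\lesssim\|\varphi_r(u_r)\|$ for every $r$.
This is clear if $u_r^*=0$.
Otherwise $u_r$ is a nonzero linear form on $\mathcal L$, so it ranges over an interval about $u_r^*$ of length comparable to $h$.
The bound then follows from $\si_ru_r^*=\pm\si_{k_r}t^*_{k_r}$ and $r\sim k_r$.
Multiplying over $r$, we get
$$
(h\|N_0(t)\|)^{n+1}\lesssim\mu_*^{n+1}\lesssim\|\Psi(u)\|.
$$
The same holds for the second distribution, and hence $(h\|D(t)\|)^{n+1}\lesssim\|\Psi(u)\|+\delta$.
Multiply by $\|D(t)\|\le2\tau$, and use the first property and (\ref{prod}).
This gives $h^{n+1}\|D(t)\|^{n+2}\lesssim\delta$, which proves the lemma.
\end{proof}

Suppose that $|T(y)|\le C(1+|y|)^d$ for an integer $d$, and put $q=d+n+1$ and $K=(n+2)(n+q+2)$.
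Let $\Lambda$ be the signed measure with Fourier transform $D$.
Then $\int Td\Lambda$ is the difference between the two values of $E[e_0T(y)]$.
Let $V$ be an even Schwartz density on $\R^n$ with $\widehat V$ supported in the unit ball, and put $V_U(y)=U^nV(Uy)$.
Then
\begin{equation}\label{split}
\int Td\Lambda=\int(T-V_U*T)\,d\Lambda+\int T\,(V_U*\Lambda)\,dy .
\end{equation}

The function $V_U*\Lambda$ has transform $\widehat V(t/U)D(t)$.
Let $\chi$ be a smooth function that equals one near $\cB$, vanishes at distance greater than $h$ from $\cB$, and has derivatives of order $r$ bounded by $Ch^{-r}$.
Since $\spec(T)\subset\cB=-\cB$, replacing this transform by $G(t)=\widehat V(t/U)D(t)\chi(t)$ does not change the last integral in (\ref{split}).
Integration by parts bounds that integral by $CU^n$ times the largest derivative of $G$ of order at most $q$.
Lemma \ref{lem:stab} and the third property in Step 3 then give
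\begin{equation}\label{bound}
\Big|\int Td\Lambda\Big|\le\Big|\int(T-V_U*T)\,d\Lambda\Big|+CU^{-1}(1+U^K\delta)^{1/(n+2)}.
\end{equation}
If the two distributions of $y$ agree, then $\delta=0$.
Letting $U\to\infty$ and using dominated convergence proves identification.

If $T$ is Lipschitz, take $d=1$.
The first term on the right of (\ref{bound}) is then $O(1/U)$.
Let $\Psi_m$ be the empirical characteristic function of the $m$ clusters.
Its derivatives of order at most $n+1$ have variance $O(1/m)$.
By the Sobolev inequality, its expected distance from $\Psi$ in the seminorm defining $\delta$ is $O(U^{n/2}m^{-1/2})$.

We use a minimum distance estimator, as Neumann (2007) does for deconvolution.
From a countable subset of the class that is dense in this seminorm, choose the first member $\widehat P$ whose distance from $\Psi_m$ is within $1/m$ of the infimum.
Put
\begin{equation}\label{est}
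\widehat\MSE=\frac1m\sum_{i=1}^mT(Y_i)^2+2E_{\widehat P}[e_0T(y)]+\tau^2 .
\end{equation}
With $U=m^{1/(2K+n)}$, the triangle inequality gives $E[\delta]=O(U^{-K})$ for the pair formed by $\widehat P$ and the true distribution.
Now (\ref{bound}) proves the assertion with $\kappa=1/(2K+n)$.

\vspace{0.5cm}\noindent
{\bf A.5. Proof of Theorem \ref{thm:id}(ii).}\ \
We first choose $b_0$.
The densities $\phi+\sum_{r=1}^4c_rB_r$ with small $c_r$ realize every vector of first four moments near that of $\phi$.
Convolution with a window acts affinely on such vectors, and this action tends to the identity as the window is rescaled towards a point mass.
Hence, for some absolute constant $b_0$, Schwartz densities of bandwidth $b_0$ also realize every moment vector near that of $\phi$.

Now let $F\ne0$ be a nonnegative Schwartz function of bandwidth $b_0$.
Mix $F/\int F$, with a small weight, with a suitable one of these densities.
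This gives a Schwartz density $g$ of bandwidth $b_0$ that has the first four moments of $\phi$ and satisfies $g\ge\rho F$ for some $\rho>0$.

Take $t$ as in (\ref{far}) and a window of bandwidth $b_0/\max_j\si_j$.
By (P3), choose $a$ with $J(t,a)\ne0$.
For each group $\Gamma$, construct $g_\Gamma$ as above from
$$
F(x)=2\sum_{k\in\Gamma}\sum_{c=0}^1\si_kw(\si_kx-a_k-c),
$$
with a common $\rho$.
Choose $\zeta_k$ of modulus one such that $\zeta_0\cdots\zeta_nJ(t,a)=|J(t,a)|$.
For $c=0,1$ and $j\in\Gamma$, give $e_j/\si_j$ the density $g_\Gamma+R_\Gamma^c$, where
\begin{equation}\label{pert}
R_\Gamma^c(x)=2\rho\,{\rm Re}\sum_{k\in\Gamma}\zeta_k\si_kp_k^c(\si_kx).
\end{equation}
This function is nonnegative by construction.
Assignments with a single nonzero sign show, through (\ref{far}), that $\si_k|t_k|>b_0$ for all $k$.
Hence the transform of $R_\Gamma^c$ vanishes near zero, and both distributions belong to $\cP_4$.

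Expand $Q$ and $Q_1$ by multilinearity.
The terms are indexed by assignments.
The $j$-th argument comes from $g_\Gamma$ if $s_j=0$, from $p^c_{k_j}$ if $s_j=1$, and from its conjugate if $s_j=-1$.
Its transform is supported within $b_0/\si_j$ of $-t_j^\al$.
By (\ref{far}) and (P1), only the three trivial assignments contribute.
By (P2), the density of $y$ does not depend on $c$, while the two values of (\ref{mseQ}) differ by $4\rho^{n+1}|J(t,a)|>0$.

\vspace{0.5cm}\noindent
{\bf A.6. Proof of Theorem \ref{thm:rate}.}\ \
We begin with the effect of a kink on $J$.

\begin{lem}\label{lem:kink}
Let $T$ be piecewise linear, with a kink at $a$ with unit normal $\nu$.
For any window $w$ and all sufficiently small $r>0$, the window $w(\cdot/r)/r$ gives
$$
\liminf_{U\to\infty}U^2|J(U\nu,a)|>0.
$$
In particular, the distance from $U\nu$ to $\spec(T)$ stays bounded as $U\to\infty$.
\end{lem}

\begin{proof}
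Put $W_r(y)=r^{-n}W((y-a)/r)$.
Then $-U^2J(U\nu,a)$ is the Fourier transform at $U\nu$ of $\partial_\nu^2(TW_r)$, which is an integrable function plus $W_r\partial_\nu^2T$.
Here $\partial_\nu^2T$ is a finite linear combination of the surface measures on the facets of the cells.
By the Riemann--Lebesgue lemma, the integrable function and the facets not orthogonal to $\nu$ contribute $o(1)$ as $U\to\infty$.

In a small fixed ball about $a$, $\partial_\nu^2T$ is $2c_0$ times surface measure on $\{\nu'(y-a)=0\}$, where the phase is constant.
The modulus of this contribution does not depend on $U$, and it is of exact order $1/r$ as $r\to0$, because $W\ge0$ and $W(0)>0$.
Outside the ball, $W_r(y)\le Cr|y-a|^{-n-1}$, so the facets contribute $O(r)$ uniformly in $U$.
This proves the first statement.
The second follows from (P3) on taking a window of finite bandwidth.
\end{proof}

Since $\nu\notin\cB$, each $|L_\al(U\nu)|$ with $\al$ nontrivial grows linearly in $U$.
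By Lemma \ref{lem:kink}, some point of $\spec(T)$ satisfies (\ref{far}).
Hence the MSE is not identified within $\cP_4$.

\medskip\noindent
{\it Lower bound.}
Take $t=U\nu$, let $a$ be the kink, and let $w$ be the $N(0,r^2)$ density, where $r<\min_j\si_j$ is small enough for Lemma \ref{lem:kink}.
Define $R_\Gamma^c$ by (\ref{pert}), with the same choice of phases, and use the standardized densities $\phi+\mathcal CR^c_\Gamma$.
We have $|R^c_\Gamma|\le C\rho\phi$ uniformly in $U$.
All of $\nu_0,\ldots,\nu_n$ are nonzero, so the moments of $R^c_\Gamma$ up to order four are $O(e^{-c_1U^2})$ for some $c_1>0$.
Thus both distributions belong to $\cN_\omega$ for a small fixed $\rho$ and all large $U$.

Expand $Q$ and $Q_1$ as in A.5.
For a nontrivial assignment, the integrand of $Q$ is a Gaussian function of $x$ with fixed variance, multiplied by $e^{iUL_\al(\nu)x}$.
Evaluating the Gaussian integrals bounds the corresponding terms of $Q$ and $Q_1$ by $Ce^{-c_1U^2-c_1|y|^2}$, after decreasing $c_1$ if necessary.
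The same bound holds for the terms containing a moment correction.
The trivial assignments behave as in A.5.

The two distributions of $y$ are therefore within $Ce^{-c_1U^2}$ in total variation.
The two MSEs differ by at least
$$
4\rho^{n+1}|J(U\nu,a)|-Ce^{-c_1U^2}\ge c_2U^{-2}
$$
for some $c_2>0$ and all large $U$.
Take $U^2=(2/c_1)\log m$.
The total variation distance between the two distributions of the whole sample is then $O(1/m)$, and Le Cam's two-point inequality gives the lower bound.

\medskip\noindent
{\it Upper bound.}
We use the notation of A.4 for two members of $\cN_\omega$.
Like Capitao-Miniconi et al.\ (2024), we exploit analyticity: $\Psi$ and the $N_j$ are entire and bounded by $Ce^{C|t|^2}$ on ${\mathbb C}^n$.
Now let $\delta$ be the supremum of $|\Psi-\widetilde\Psi|$ on the complex ball of radius $(2n+1)U$.

Put $u(t)=(\sum_{j=1}^nt_j,0,\ldots,0)'$ and $F(t)=\Psi(u(t))$.
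Since $u_0=t_0$ and $u_2=0$, (\ref{obs}) and (\ref{kot}) give
$$
N_0(t)F(t)=i\Psi(t)(\partial_2\Psi)(u(t)).
$$
Subtracting the same identity for the second distribution and using Cauchy's estimate, we obtain $|D(t)F(t)|\le Ce^{CU^2}\delta$ for complex $t$ with $|t|\le2U$.

Fix a real $t$ with $|t|\le U$, and consider $D(zt)$ and $F(zt)$ on the disc $|z|\le2$.
Since $F(0)=1$, Jensen's inequality shows that the mean of $\log^-|F|$ on the boundary circle is at most $\log\max|F|$.
The function $\log|D|$ is subharmonic, and the Poisson kernel at $z=1$ is at most $3$.
Hence
$$
|D(t)|\le\max_{|z|=2}|D(zt)F(zt)|\cdot\max_{|z|=2}|F(zt)|^3\le Ce^{CU^2}\delta .
$$

We now bound the two terms of (\ref{split}).
The measure $\Lambda$ has a density bounded by $Ce^{-c_3|y|^2}$ for some $c_3>0$.
Let $Z$ be the union of the hyperplanes defining $T$.
Since $T$ is Lipschitz and convolution with $V_U$ preserves affine functions,
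$$
|T-V_U*T|(y)\le CU^{-1}\{1+U\,{\rm dist}(y,Z)\}^{-2}.
$$
The first term is therefore $O(U^{-2})$.
Next, $|V_U*\Lambda|$ is bounded both by $CU^n\sup_{|t|\le U}|D(t)|$ and by $C(1+|y|)^{-2n-4}$.
Their geometric mean bounds the second term by $Ce^{CU^2}\delta^{1/2}$.

Use the estimator (\ref{est}), with $\widehat P$ chosen for the present distance.
The variance of $\Psi_m(t)$ is at most $Ce^{C|t|^2}/m$.
The mean value inequality for holomorphic functions then gives $E[\delta]\le Ce^{CU^2}m^{-1/2}$.
The risk is thus at most $CU^{-2}+Ce^{CU^2}m^{-1/4}$.
Taking $U^2$ to be a small multiple of $\log m$ completes the proof.

\vspace{0.5cm}\noindent
{\bf A.7. Proof of Corollary \ref{cor:huber}.}\ \
The difference of the two sides of (\ref{huber}) is continuous and monotone in $T$, and it changes sign.
By our assumption, at least one term is strictly inside its linear range at any solution.
The solution is therefore unique, and it is affine in $y$ for each pattern of truncated terms.
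Thus $T$ is piecewise linear.

It equals $\lambda'y$ on the polytope where no term is truncated.
Across a generic point of a facet of this polytope, exactly one term $j\in\{0,\ldots,n\}$ becomes truncated.
The gradient then changes, because $\partial_jT$ becomes zero if $j\ge1$, and $\sum_k\partial_kT$ becomes one if $j=0$.
The normal $\nu$ of this kink is $\lambda$ if $j=0$, and $\lambda-1_{\{j\}}$ otherwise.
In both cases we may rescale it so that $\nu_r=\si_r^{-2}$ for all $r\in\{0,\ldots,n\}\setminus\{j\}$.

Any nonempty proper subset of $\{0,\ldots,n\}$ either omits $j$ or has a complement that does, so $\nu\notin\cA$.
Lemma \ref{lem:kink} and Theorem \ref{thm:unb} give the first statement.
In case (a),
$$
L_\al(\nu)=\sum_{r\ne j}(s_r-s_j)\si_r^{-2}.
$$
For nontrivial $\al$, the coefficients are not all zero.
If $s_j\ne0$, they have a common sign.
If $s_j=0$, the sum is a difference of two subset sums.
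Hence $\nu\notin\cB$ under the stated condition, and Theorem \ref{thm:rate} applies.

Finally, let $\ell_0=\infty$.
Put $\chi_j(x)=\tau^2\si_j^{-1}\psi_\ell(x/\si_j)$ and $\xi_j=y_j-T(y)$.
Then $y_j=\xi_j+\sum_k\chi_k(\xi_k)$, and $\xi\mapsto y$ is a piecewise affine bijection with Jacobian $1+\sum_k\chi_k'(\xi_k)$.
The reciprocal of this Jacobian is $G=1-\sum_j\partial_jT$.
Changing variables gives, for $\epsilon>0$,
$$
\int G(y)e^{-\epsilon\sum_j|\xi_j|}e^{it'y}dy=\prod_{j=1}^n\int e^{-\epsilon|x|+it_jx-it_0\chi_j(x)}dx.
$$
As $\epsilon\to0$, the left side tends to $\widehat G$ in the sense of distributions.
On $\{t_j\ne0\}$, the $j$-th factor on the right tends locally uniformly to
$$
2\sin(\ell\si_jr_j)\Big(\frac1{r_j}-\frac1{t_j}\Big),\qquad r_j=t_j-\tau^2\si_j^{-2}t_0,
$$
which is nonzero almost everywhere.
Hence $\spec(G)=\R^n$.
Since $\spec(G)\subset\spec(T)\cup\{0\}$ and spectra are closed, $\spec(T)=\R^n$.
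The last statement now follows from Theorem \ref{thm:id} and Proposition \ref{prop:B}.

\end{document}
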